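# Stability and Subnetwork Consistency Characterize the Maximum Entropy User-Equilibrium Route Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies rules that select a user equilibrium (UE) route flow on every network, for a single user class with separable, positive, continuous and strictly increasing link costs. A rule is stable if its output is continuous in the demand and the free flow times. It is subnetwork consistent if re-solving any subnetwork, with the trip table that the selected flow induces between its nodes, reproduces that flow. We show that the maximum entropy rule is the only rule with both properties. No objective function, symmetry or behavioral hypothesis beyond UE is assumed. Consistency alone forces proportionality on paired alternative segments, and it forces maximum entropy on a dense set of inputs. Proportionality, which does not imply maximum entropy in a single problem, does imply it for a stable rule that ignores unused links. No property can be dropped from either characterization.

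Keywords: traffic assignment; route flow selection; stability; proportionality; maximum entropy

## 1 Introduction

When link costs are strictly increasing, the user-equilibrium traffic assignment problem (Beckmann, McGuire & Winsten 1956) determines the flow on every link, but it rarely determines the flow on every route. Select link analysis and similar applications therefore require a choice among the UE route flows. The usual recommendation is the maximum entropy user equilibrium (MEUE) route flow (Rossi, McNeil & Hendrickson 1989).

Two arguments are commonly given for this choice, and neither singles it out. The first is *stability*. Lu & Nie (2010) proved that the MEUE route flow is continuous in the inputs. Their theorem applies equally to every continuous objective that is strictly concave in the route flow, and they left open how a particular functional form should be justified.

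The second argument is *proportionality*: all travelers who choose between two equally costly segments split in the same ratio (Bar-Gera & Boyce 1999). This condition underlies large-scale algorithms (Bar-Gera 2010, Xie & Nie 2019). However, it is introduced as an assumption about behavior, and it is not sufficient for maximum entropy (Bar-Gera 2006). Sufficiency requires the higher-order conditions of Borchers et al. (2015), which have no comparable behavioral reading. Other derivations of the MEUE route flow start from logit choice; see Li et al. (2024) and the references there.

This paper shows that stability does single out entropy once it is combined with a bookkeeping requirement. Suppose an analyst selects a route flow, extracts a subnetwork, and records the nodes at which the selected trips enter and leave it. This gives a smaller assignment problem with the same UE flows on the retained links. Extraction of subnetworks is a familiar operation; see, e.g., Haghani & Daskin (1983). We call a selection rule *subnetwork consistent*, or simply *consistent*, if its answer to the smaller problem always agrees with its answer to the larger one.

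We consider rules defined on all finite networks, with one user class and separable, positive, continuous, strictly increasing costs. Any node may be an origin or a destination. The objectives of the paper are to prove that 1) every consistent rule is proportional; 2) a consistent rule returns the MEUE route flow on a dense set of inputs, and hence at every input where it is stable; and 3) a stable, proportional rule that ignores unused links always returns the MEUE route flow. The second result is a converse of Lu and Nie's theorem. The third says that, for such rules, stability supplies all the higher-order proportionality conditions.

Axiomatic treatments of entropy have a long history. Shore & Johnson (1980), Paris & Vencovská (1990) and Csiszár (1991) allow arbitrary linear constraints, and use axioms on independent subsystems or proportional updating. Here the only available constraints are those of a network, and no such axiom is imposed. Consistency axioms also lead to entropy in matrix and allocation problems (Balinski & Demange 1989, Moulin & Sethuraman 2013, Abraham & Avraham-Re'em 2026). Our Lemma 4 adapts the merging and splitting argument for proportional division (O'Neill 1982, Chun 1988). The main new step is an enlargement of the network in which pairwise proportionality has only one solution.

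Section 2 illustrates the two mechanisms involved. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2 Two illustrative examples

### 2.1 A stable rule that is not consistent

Consider links 1-3 and 2-3, followed by two parallel links $a$ and $b$ from node 3 to node 4. The parallel links have BPR costs with equal free flow times and capacities in the ratio $3:2$. Each of nodes 1, 2 and 3 sends 1,000 trips to node 4, so the UE flow on $a$ is 1,800.

The least squares rule, which minimizes the sum of squared route flows, is stable by Lu and Nie's theorem. It puts 600 trips from each origin on $a$. Now delete link 2-3, so that its users start at node 3. If $y$ trips from origin 1 use $a$, the rule minimizes

$$y^2+(1000-y)^2+(1800-y)^2+(200+y)^2,$$

which gives $y=650$. The select link result has changed only because the boundary of the study area has moved. The MEUE value is 600 in both problems.

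### 2.2 Proportional flows that are not stable

Take ten identical BPR links: $i$-$j$, $j$-$k$ and $k$-7, for $i\in\{1,2\}$, $j\in\{3,4\}$ and $k\in\{5,6\}$. The first eight form the octahedral pattern that Bodwin (2019) used in the study of unique shortest paths. Each pair $(i,k)$ has demand 1,000, and each pair $(i,7)$ has demand $\varepsilon$. By symmetry, all routes are shortest at equilibrium. For $\varepsilon=0$ the UE route flows are

$$q_{ijk}=500+(-1)^{i+j+k}\theta,\qquad |\theta|\le 500 .$$

All of them are proportional, and the MEUE route flow has $\theta=0$.

Let $\varepsilon>0$, and consider a proportional UE route flow with every $q_{ijk}>0$. Write $y_{ijk}$ for the flow on $i$-$j$-$k$-7. Proportionality gives

$$q_{i3k}\,y_{i4k}=q_{i4k}\,y_{i3k},\qquad y_{1j5}\,y_{2j6}=y_{1j6}\,y_{2j5}.$$

The matrices $(y_{i3k})$ and $(y_{i4k})$ are thus singular and have the same zero pattern. Their sum has no zero row or column, so both are positive. Eliminating $y$ gives

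$$q_{135}\,q_{146}\,q_{236}\,q_{245}=q_{136}\,q_{145}\,q_{235}\,q_{246}.$$

As $\varepsilon\to0$, this becomes $(500-\theta)^4=(500+\theta)^4$. A proportional rule that chooses $0<|\theta|<500$ at $\varepsilon=0$ must therefore jump when an arbitrarily small demand is added.

## 3 Characterization of the MEUE rule

We first verify that the MEUE rule is consistent. Theorem 5 then derives proportionality from consistency, and Theorem 8 constructs the enlarged network. Based on these results, Theorems 9 and 10 give the characterizations, and Proposition 11 shows that their hypotheses are needed.

### 3.1 Notations and selection rules

A *network* $G$ is a finite directed graph without self-loops or isolated nodes; parallel links are allowed. A *route* is a directed path with at least one link and no repeated node. The set $\mathcal W$ of OD pairs consists of all ordered pairs of nodes joined by a route. The OD-route and link-route incidence matrices are $\Lambda$ and $\Delta$.

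Fix any nonempty family $\mathcal G$ of continuous, strictly increasing functions from $\mathbb R_+$ to $(0,\infty)$. Link $a$ has cost $u_a g_a(x_a)$ at flow $x_a$, where $u_a>0$ and $g_a\in\mathcal G$. For example, the functions $1+0.15(x/C)^4$ give BPR costs with free flow times $u_a$.

A *problem* is a tuple $I=(G,g,u,d)$ with demand $d\in\mathbb R_+^{\mathcal W}$. It has a unique UE link flow $x$, and hence unique *equilibrium costs* $c_a=u_ag_a(x_a)$. The word "shortest" refers to these costs. The set of UE route flows is

$$Q(I)=\{q\ge0\mid \Lambda q=d,\ \Delta q=x\}.$$

Its members vanish outside the set $\mathcal S(I)$ of shortest routes of pairs with positive demand.

Conversely, fix $G$ and $g$. Let $c>0$, and let $q\ge0$ use only routes that are shortest under $c$. We write $I[c,q]$ for the problem with

$$u_a=c_a/g_a((\Delta q)_a),\qquad d=\Lambda q. \tag{1}$$

This problem has equilibrium costs $c$, and $q$ is one of its UE route flows. Its inputs are continuous in $(c,q)$. Every problem arises in this way.

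A *subnetwork* $G'$ consists of a nonempty set of links and their end nodes. The *restriction* $q|_{G'}$ cuts each route into its maximal segments in $G'$ and adds the route's flow to each of them. For $q\in Q(I)$, the *subproblem induced by $q$* has network $G'$, unchanged link cost functions, and the demand served by $q|_{G'}$. Segments of shortest routes are shortest, so this subproblem is $I[c,q|_{G'}]$.

A *context* of a shortest route $s$ is a pair $(\alpha,\beta)$ of possibly empty paths such that the concatenation $\alpha s\beta$ is a shortest route. Since costs are positive, a walk of minimum cost repeats no node. Hence shortest routes with the same ends have the same contexts.

A *pair of alternative segments* (PAS) consists of two distinct shortest routes $s,s'$ with the same ends and no other common node. A flow $q\in Q(I)$ is *proportional* if

$$q_{\alpha s\beta}\;q_{\alpha's'\beta'}=q_{\alpha s'\beta}\;q_{\alpha's\beta'} \tag{2}$$

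for every PAS and any two of its contexts.

A *rule* $R$ assigns a flow $R(I)\in Q(I)$ to every problem. It may depend on all the data, including the names of nodes and links. We say that:

- $R$ is *stable at* $I=(G,g,u,d)$ if $R(G,g,\cdot,\cdot)$ is continuous at $(u,d)$. It is *stable* if this holds at every problem.
- $R$ is *consistent* if $R(I')=R(I)|_{G'}$ whenever $I'$ is the subproblem induced by $R(I)$ on a subnetwork $G'$.
- $R$ *ignores unused links* if the same equation holds whenever all deleted links have zero UE flow.
- $R$ is *proportional* if $R(I)$ is proportional for every $I$.

The MEUE rule $M$ maximizes over $Q(I)$ the entropy

$$E(d,q)=-\sum_p q_p\ln (q_p/d_{w(p)}),$$

where $w(p)$ is the OD pair of $p$ and terms with $q_p=0$ vanish. We use the following result.

**Theorem 1** (Lu & Nie 2010, Theorem 5 and Corollary 6). *Fix $G$ and $g$. Let $F(d,q)$ be continuous on $\{(d,q)\mid q\ge0,\ \Lambda q=d\}$ and strictly concave in $q$ for each $d$. Then $F(d,\cdot)$ has a unique maximizer over $Q(G,g,u,d)$, and this maximizer is continuous in $(u,d)$. The entropy satisfies these hypotheses, so $M$ is stable.*

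### 3.2 Consistency of the MEUE rule

We treat a larger family of rules, which will be needed in Proposition 11. Let $B:\mathbb R^2\to\mathbb R$ be additive in each argument. For a route $p$ with successive links $a_1,\dots,a_n$, put

$$\Phi(p)=\sum_{k<l}B(c_{a_k},c_{a_l}).$$

Let $M_B(I)$ maximize $E(d,q)+\sum_p\Phi(p)q_p$ over $Q(I)$. Thus $M_0=M$.

For positive link weights $\lambda_a$, write $\lambda(p)=\prod_{a\in p}\lambda_a$. Consider flows of the form

$$q_p=h_{w(p)}\,\lambda(p)\,e^{\Phi(p)}\quad\text{for all }p\in\mathcal S(I),\qquad h_w>0. \tag{3}$$

When $B=0$, we say that such a flow has *product form*. The next lemma is the standard optimality condition.

**Lemma 2.** *(a) If $q\in Q(I)$ satisfies (3), then $q=M_B(I)$. (b) If some member of $Q(I)$ is positive on $\mathcal S(I)$, then $M_B(I)$ satisfies (3).*

*Proof.* Use only the variables indexed by $\mathcal S(I)$. At a positive feasible point, (3) says that the gradient of the concave objective lies in the row space of the equality constraints. This is necessary and sufficient for optimality. In case (b) the maximizer is positive, because the directional derivative from a feasible point with a zero coordinate toward a positive feasible point is $+\infty$. □

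**Lemma 3.** *(a) If $q\in Q(I)$ satisfies (3), then each restriction of $q$ satisfies (3) in the induced subproblem, with the same link weights. (b) The rule $M_B$ is consistent.*

*Proof.* (a) Let $(i,j)$ have positive demand in the subproblem on $G'$. Some route from $i$ to $j$ in $G'$ is then shortest in $G$. So is every shortest route $s$ from $i$ to $j$ in $G'$.

The restricted flow on $s$ is the sum of $q_{\alpha s\beta}$ over the contexts for which $\alpha s\beta\in\mathcal S(I)$, $\alpha$ does not end with a link of $G'$, and $\beta$ does not begin with one. This set of contexts depends only on $(i,j)$. By additivity of $B$, the difference $\Phi(\alpha s\beta)-\Phi(s)$ depends on $s$ only through its total cost. The sum is therefore $\lambda(s)e^{\Phi(s)}$ times a positive number that depends only on $(i,j)$.

(b) Let $q=M_B(I)$, and let $\mathbf 1$ put one unit on every shortest route. For $\varepsilon>0$, set $q^\varepsilon=M_B(I[c,q+\varepsilon\mathbf 1])$. Lemma 2 and part (a) give

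$$q^\varepsilon|_{G'}=M_B\big(I[c,q^\varepsilon|_{G'}]\big).$$

The equilibrium costs, and hence $\Phi$, do not depend on $\varepsilon$. Theorem 1 applied on $G$ shows that $q^\varepsilon\to q$ as $\varepsilon\to0$. Applied on $G'$, it allows us to pass to the limit in the displayed equation. □

### 3.3 Proportionality of consistent rules

Call a link $a=(o,i)$ a *feeder* if it is the only link incident with $o$. Deleting a feeder moves the demand of each pair $(o,j)$, $j\ne i$, to $(i,j)$. The resulting subproblem does not depend on the selected route flow.

**Lemma 4.** *Let $R$ be consistent. Let $a=(o,i)$ be a feeder in $I$, and let $I_0$ be the subproblem obtained by deleting $a$. Let $p$ be a route from $i$ to $j$, and suppose that $D=d_{oj}+d_{ij}>0$. Then*

$$R(I)_{ap}=\frac{d_{oj}}{D}\,R(I_0)_p.$$

*The corresponding statement holds for a link that is the only link incident with its head.*

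*Proof.* Write $R(I_0)_p=\theta D$. Prepare three new feeders $b_k=(o_k,i)$, $k=1,2,3$, with fixed cost functions. For $t\in[0,D]$, attach only $b_k$ to $I_0$, and move $t$ units of demand from $(i,j)$ to $(o_k,j)$. Let $\varphi_k(t)$ be the flow that $R$ then puts on $b_kp$. Clearly $0\le\varphi_k(t)\le t$.

Now attach all three feeders, and move amounts with $t_1+t_2+t_3=D$. Deleting two of the feeders shows, by consistency, that the flow on $b_kp$ is $\varphi_k(t_k)$. Deleting all three gives

$$\varphi_1(t_1)+\varphi_2(t_2)+\varphi_3(t_3)=\theta D.$$

Put $\varphi(t)=\theta D-\varphi_3(D-t)$. Then $\varphi_1(t_1)+\varphi_2(t_2)=\varphi(t_1+t_2)$ whenever $t_1+t_2\le D$. Setting either argument to zero gives $\varphi_1=\varphi_2=\varphi$. Thus $\varphi$ is additive and nonnegative, and so it is nondecreasing. Since $\varphi(D)=\theta D$, we have $\varphi(t)=\theta t$ at rational multiples of $D$, and then at all $t\in[0,D]$.

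Finally, attach $b_1$ to $I$ and move all the demand $d_{ij}$ to $(o_1,j)$. Deleting $b_1$ shows that the flow on $ap$ is $R(I)_{ap}$. Deleting $a$ shows that the flow on $b_1p$ is $\varphi_1(d_{ij})=\theta d_{ij}$. Deleting both shows that these flows add up to $\theta D$. Hence $R(I)_{ap}=\theta d_{oj}$.

The last statement follows by the same argument, with links attached at the destination. □

**Theorem 5.** *Every consistent rule is proportional.*

*Proof.* Let $q=R(I)$, and fix a PAS $\{s,s'\}$. For a walk $p$, let $T(p)$ be the total flow on routes that contain $p$ as a segment. For each context, put

$$V(\alpha,\beta)=\big(T(\alpha s\beta),\,T(\alpha s'\beta)\big).$$

Consider the subnetwork formed by $\alpha$, $s$, $s'$ and $\beta$. Its first and last nodes are joined by exactly two routes. By consistency, $R$ assigns them the flows $V(\alpha,\beta)$ in the induced subproblem.

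If $\alpha=a\alpha_0$, then $a$ is a feeder of this subnetwork. Lemma 4 shows that $V(\alpha,\beta)$ is a scalar multiple of $V(\alpha_0,\beta)$; if the latter is zero, so is the former. The last link of $\beta$ can be removed in the same way. By induction, every $V(\alpha,\beta)$ is a multiple of $(T(s),T(s'))$.

For any route $p$, inclusion and exclusion give

$$q_p=T(p)-\sum_aT(ap)-\sum_bT(pb)+\sum_{a,b}T(apb),$$

where $a$ enters the first node of $p$ and $b$ leaves its last node. Terms whose argument is not a shortest route vanish. Applying this identity to $\alpha s\beta$ and $\alpha s'\beta$ shows that $(q_{\alpha s\beta},q_{\alpha s'\beta})$ is also a multiple of $(T(s),T(s'))$. This proves (2). □

### 3.4 An enlarged problem with one proportional solution

Call a problem *regular* if its equilibrium costs are rational and some UE route flow is positive on every shortest route of every pair in $\mathcal W$.

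Fix a regular problem $I$ with network $G$ and equilibrium costs $c$. The nodes and links of $G$ will be called *original*. Choose $\delta>0$ such that every $c_a$ is an even multiple of $\delta$, and define *length* as cost divided by $\delta$. We build a network $G^+$ in three steps. Each new link receives a fixed function from $\mathcal G$, and we extend $c$ by giving each new link length one.

1. *Lanes.* Parallel to each original link, add a path of the same length with new interior nodes, called its lane. Let $X$ consist of $G$ and all lanes. Define $\pi(v)\in\{0,1\}$ to be zero at original nodes and to alternate along each lane.

2. *Rulers.* For an original node $o$, let $D_o(v)$ be the distance from $o$ to $v$ in $X$. When finite, it has parity $\pi(v)$. Choose an integer $L$ larger than all finite distances. For each $o$, add a new path $r^o_0\to r^o_1\to\dots\to r^o_L$, called a ruler. Add a link $v\to r^o_{D_o(v)}$, called a ramp, whenever $D_o(v)$ is finite. Every node of $X$ has at least one ramp.

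3. *Terminals.* Add nodes $z_0$ and $z_1$, whose indices are read modulo 2. Add the links $z_0\to z_1$ and $z_1\to z_0$, and a link $r^o_k\to z_k$ from every ruler node.

A ruler will let us compare routes from one origin link by link. The terminals will make these comparisons agree across origins. We place demand on the five types of OD pairs in Table 1.

Table 1: OD pairs in $G^+$ and all their shortest routes. Here $v$ is any node of $X$, $vv'$ is any lane link leaving $v$, and $o$ is any original node for which the indicated links exist.

| Type | OD pair | Shortest routes |
|---|---|---|
| 1 | $(v,z_{\pi(v)})$ | $v\,r^o_k\,z_k$, with $k=D_o(v)$ |
| 2 | $(r^o_k,z_{k+1})$, $k<L$ | $r^o_k\,r^o_{k+1}\,z_{k+1}$ and $r^o_k\,z_k\,z_{k+1}$ |
| 3 | $(v,z_{\pi(v)+1})$ | (i) $v\,v'\,r^o_l\,z_l$, with $l=D_o(v')$; (ii) $v\,r^o_k\,r^o_{k+1}\,z_{k+1}$ and (iii) $v\,r^o_k\,z_k\,z_{k+1}$, with $k=D_o(v)$ |
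| 4 | $(o,r^o_L)$ | a shortest path in $X$ from $o$ to some $v$, possibly empty, then the ramp to the ruler of $o$, then that ruler |
| 5 | an OD pair of $G$ | its shortest routes in $X$ |

To verify the table, note that no link returns to $X$ from outside, no link joins two rulers, and no link leaves the pair of terminals. A route from $X$ to a terminal needs a ramp and a link from a ruler to a terminal. If it has no other link, it ends at $z_{\pi(v)}$. Reaching the other terminal takes one more link of length one, which lies in a lane, in a ruler, or between the terminals. A route for a pair of type 4 that leaves $X$ at $v$ after length $\ell$ has length $\ell+1+L-D_o(v)$. It is shortest exactly when $\ell=D_o(v)$.

Let $\mathcal S$ be the set of routes in Table 1. Routes of types 1, 2 and 3 contain no original link. The route of type 4 whose path in $X$ is empty is called *direct*.

**Lemma 6.** *Let $\bar q$ be positive on $\mathcal S$ and zero elsewhere, and let $J=I[c,\bar q]$. Suppose that $q\in Q(J)$ is proportional and satisfies the following conditions.*

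*(C1) Every route of type 1 or 2 is used.*

*(C2) Each pair of type 3 uses a route that begins with a ramp. For each lane link leaving its origin, it also uses a route that begins with that link.*

*(C3) Each pair of type 4 uses a route without original links.*

*Then $q=M(J)$.*

*Proof.* We construct positive link weights such that the *level* $q_p/\lambda(p)$ is a positive constant on the routes of each pair in Table 1. Lemma 2(a) then gives the result.

Call a PAS $\{s,s'\}$ *calibrated* if, in some context, both flows are positive and their ratio is $\lambda(s)/\lambda(s')$. By (2), exchanging the two segments of a calibrated PAS preserves the level in every context.

*Types 1 and 2.* Give weight one to every link that enters a terminal. Give each ramp a weight equal to the flow on the unique route of type 1 that contains it. Give the link $r^o_k\to r^o_{k+1}$ the weight

$$q_{\,r^o_k r^o_{k+1} z_{k+1}}\big/\,q_{\,r^o_k z_k z_{k+1}}.$$

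These weights are positive by (C1). The level is now constant on each pair of type 1 or 2, and any two routes of such a pair form a calibrated PAS.

*Type 3.* Fix the origin $v$. Routes (iii) through different rulers differ by an exchange of type 1. Routes (ii) and (iii) through the same ruler differ by an exchange of type 2. All these routes therefore have the same level $h_v$, which is positive by (C2).

Routes (i) with the same first link $vv'$ differ by exchanges of type 1. Whatever weight $vv'$ receives, they have a common level, which is positive by (C2). Choose the weight that makes this level $h_v$. Each lane link occurs in exactly one pair of type 3, so these choices do not conflict.

*Type 4, without original links.* Let $vv'$ be a lane link with $D_o(v)=k$ and $D_o(v')=k+1$. The segments

$$v\,v'\,r^o_{k+1}\qquad\text{and}\qquad v\,r^o_k\,r^o_{k+1} \tag{4}$$

form a PAS. Appending the link to $z_{k+1}$ gives two routes of one pair of type 3, so this PAS is calibrated.

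In a route of type 4 without original links, the exchange (4) shortens the path in $X$ by one link. Repeating it leads to the direct route. All such routes of one pair therefore have the same level, which is positive by (C3).

*Original links.* An original link that is not itself a shortest route lies on no route of $\mathcal S$; give it weight one. Any other original link $a$ is a route of type 5. Its link flow is therefore positive, so $q$ uses some route $\alpha a\beta$.

By the preceding step, with $o$ the tail of $a$, the flow $q$ also uses a route that contains the entire lane $\ell_a$ of $a$. Equation (2) for the PAS $\{a,\ell_a\}$ then gives $q_{\alpha\ell_a\beta}>0$. Setting

$$\lambda_a=\lambda(\ell_a)\,q_{\alpha a\beta}/q_{\alpha\ell_a\beta}$$

calibrates this PAS. Replacing original links by their lanes now shows that the level is a positive constant on all routes of each pair of type 4.

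*Type 5.* Two shortest routes from $o$ to $j$ visit their common nodes in the same order. One can therefore be turned into the other by successive PAS exchanges. If $p$ and $p'$ differ by one exchange, append to both the ramp from $j$ to the ruler of $o$ and the rest of that ruler. The resulting routes of type 4 have equal positive levels, so the PAS is calibrated. The level is thus constant on the pair $(o,j)$. It is positive because the demand is positive. □

Proportionality by itself allows shortest routes to be left unused, so conditions (C1)–(C3) have to be secured separately. We do so by counting. Let $m_k$ be the total demand of type $k$. Call a flow $\bar q$ *dominant* if it is positive exactly on $\mathcal S$ and

- (D1) each route of type 1 or 2 carries more than $m_3+m_4+m_5$;
- (D2) each route of type 3 carries more than $m_4+m_5$;
- (D3) the demand of each pair of type 4 exceeds the sum of the flows on the original links.

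**Lemma 7.** *If $\bar q$ is dominant and $J=I[c,\bar q]$, then $M(J)$ is the only proportional member of $Q(J)$.*

*Proof.* By Lemma 2(b), $M(J)$ has product form, so it is proportional. By Lemma 6, it suffices to verify (C1)–(C3) for every $q\in Q(J)$. Such a flow is supported on $\mathcal S$ and has the same demands and link flows as $\bar q$.

Each ramp and each ruler link lies on exactly one route $p$ of type 1 or 2. Under either flow, the other types contribute between $0$ and $m_3+m_4+m_5$ to that link. Hence

$$|q_p-\bar q_p|\le m_3+m_4+m_5.$$

This covers every route of type 1, and one of the two routes of each pair of type 2. The demand constraint gives the same bound for the other route. Thus (D1) implies (C1).

Let $F$ be a set of lane links leaving $v$. No route contains two of them, and only pairs of types 4 and 5 and the pair of type 3 at $v$ can use them. The flow of this last pair through $F$ therefore differs between $q$ and $\bar q$ by at most $m_4+m_5$. Taking $F$ to be a single link and using (D2) gives the second part of (C2). Taking all lane links leaving $v$, and subtracting from the demand, gives the first part.

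Finally, the total flow on routes that contain an original link is at most the sum of the flows on the original links. Thus (D3) implies (C3). □

**Theorem 8.** *For every regular problem $I$ there is a dominant flow $\bar q$ of product form on $G^+$ with $\bar q|_G=M(I)$. Consequently, $\bar q$ is the only proportional UE route flow of $J=I[c,\bar q]$, and the subproblem that it induces on $G$ is $I$.*

*Proof.* By Lemma 2(b), $M(I)_p=h_{w(p)}\lambda(p)$ on all shortest routes of $G$, with $h>0$. Keep these weights on the original links. Give weight $\eta>0$ to each lane link, weight $K>0$ to the first link of each ruler, and weight one to all other new links. We seek a flow

$$\bar q_p=\bar h_{w(p)}\lambda(p),\qquad p\in\mathcal S.$$

Set $\bar h_w=\eta$ for pairs of type 4, and let $y\in\mathbb R^{\mathcal W}$ collect the values $\bar h_w$ for pairs of type 5.

Only types 4 and 5 contribute to $\bar q|_G$. The demand served by this restriction is $A(\eta)y+b(\eta)$, where the square matrix $A$ and the vector $b$ are polynomial in $\eta$. Neither depends on $K$: among routes of these types, only direct routes contain the first link of a ruler, and they contain no original link.

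At $\eta=0$, all contributions from type 4 and from routes with lane links vanish. Hence $b(0)=0$, and $A(0)$ is a diagonal matrix with positive diagonal that satisfies $A(0)h=d$. Fix $\eta>0$ so small that $A(\eta)$ is invertible and

$$y=A(\eta)^{-1}\big(d-b(\eta)\big)$$

is positive. With this choice, $\bar q|_G$ serves the demand $d$.

Next choose $K$ large enough for (D3); this is possible because each direct route carries $\eta K$. Then choose the values $\bar h_w$ of type 3 large enough for (D2), and finally those of types 1 and 2 large enough for (D1). None of these choices changes $\bar q|_G$ or disturbs an earlier inequality.

By Lemma 3(a), $\bar q|_G$ divides each demand $d_w$ among the shortest routes in proportion to $\lambda(p)$. So does $M(I)$, and the two flows are equal. The induced subproblem is therefore $I[c,M(I)]=I$. Lemma 2(a) gives $\bar q=M(J)$, and Lemma 7 gives uniqueness. □

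### 3.5 Uniqueness of the MEUE rule

**Theorem 9.** *For each $G$ and $g$, the inputs $(u,d)$ of regular problems are dense. A consistent rule agrees with $M$ at every regular problem, and at every problem at which it is stable.*

*Proof.* Write an arbitrary problem as $I[c,q]$. The cost vectors under which every route used by $q$ is shortest form a polyhedron defined by linear inequalities with integer coefficients. Rational points are dense in it, so it contains positive rational vectors $c^n\to c$. Obtain $q^n$ from $q$ by adding $1/n$ to every route that is shortest under $c^n$. The problems $I[c^n,q^n]$ are regular, and by (1) their inputs converge to those of $I[c,q]$.

Let $R$ be consistent and $I$ regular, and take $\bar q$ and $J$ from Theorem 8. By Theorem 5, $R(J)$ is proportional, so $R(J)=\bar q$. Consistency gives

$$R(I)=\bar q|_G=M(I).$$

The last assertion follows from density and the stability of $M$. □

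We can now prove the main result.

**Theorem 10.** *For a rule $R$ defined on all problems of Section 3.1, the following are equivalent.*

*(a) $R$ is the MEUE rule.*

*(b) $R$ is stable and consistent.*

*(c) $R$ is stable and proportional, and it ignores unused links.*

*Proof.* Theorem 1 and Lemma 3(b) show that (a) implies (b). Theorem 5 shows that (b) implies (c).

Assume (c). By stability and the density in Theorem 9, it suffices to prove $R(I)=M(I)$ for regular $I$. Take the dominant flow $\bar q$ of Theorem 8, and regard $M(I)$ as a flow on the routes of type 5 in $G^+$. Define

$$J^\tau=I\big[c,\ (1-\tau)M(I)+\tau\bar q\big],\qquad 0\le\tau\le1,$$

and let

$$\Theta=\{\tau\in(0,1]\mid R(J^\tau)=M(J^\tau)\}.$$

The inputs of $J^\tau$ are continuous in $\tau$. For $\tau>0$, the flow that defines $J^\tau$ is positive exactly on $\mathcal S$.

Lemma 7 gives $1\in\Theta$. The set $\Theta$ is closed in $(0,1]$ because both rules are stable. To see that it is open, let $\tau\in\Theta$. By Lemma 2(b), $R(J^\tau)$ is positive on $\mathcal S$. By stability, so is $R(J^{\tau'})$ for all $\tau'\in(0,1]$ near $\tau$. These flows are proportional and satisfy (C1)–(C3), so Lemma 6 gives $\tau'\in\Theta$.

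Hence $\Theta=(0,1]$, and stability gives $R(J^0)=M(J^0)$. In $J^0$ every new link is unused, and deleting these links gives $I$. Both rules ignore unused links, so $R(I)=M(I)$. □

**Proposition 11.** *If any one property is removed from (b) or from (c) in Theorem 10, the remaining properties are satisfied by a rule other than $M$.*

*Proof.* Consider the eight links $i$-$j$ and $j$-$k$ of Section 2.2, with $c_a=1$ and $q_{ijk}=i+j+k$. The UE set of $I[c,q]$ is a segment with direction $(-1)^{i+j+k}$. The flow $q$ is orthogonal to this direction, so it is the least squares solution. It does not have product form, since $9\cdot11^3\ne10^3\cdot12$. By Lemma 2(b), it is not the MEUE route flow.

The least squares rule is stable and ignores unused links. Thus consistency is needed in (b), and proportionality is needed in (c). On this eight-link network each PAS has only one context, so every UE route flow is proportional. Using least squares on this network and $M$ on all others gives a stable, proportional rule. Thus the condition on unused links is needed.

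For stability, we borrow a device from the usual proof of Dehn's (1903) theorem on tiling a rectangle by squares. Using the axiom of choice, extend $\{1,\sqrt2\}$ to a basis of $\mathbb R$ over $\mathbb Q$. Let $\xi_1$ and $\xi_2$ be the coordinate functions of these two elements, and put $B(s,t)=\xi_1(s)\xi_2(t)$. The rule $M_B$ is consistent by Lemma 3. It therefore ignores unused links, and it is proportional by Theorem 5.

To see that $M_B\ne M$, take the node set $(\mathbb Z/3)^2$. Give each node $v$ a link to $v+(1,0)$ of cost $1$ and a link to $v+(0,1)$ of cost $\sqrt2$. Let $I=I[c,\mathbf 1]$, so that $M(I)=\mathbf 1$ by Lemma 2(a).

Each of the nine pairs $(v,v+(1,1))$ has two shortest routes, one with $\Phi=1$ and one with $\Phi=0$. Divide the flow of $M_B(I)$ on the first by its flow on the second, and multiply over the nine pairs. In (3), each link weight occurs once in the numerator and once in the denominator. The product is therefore $e^9$, whereas for $M(I)$ it is $1$. □

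## 4 Discussion

We can now return to the examples of Section 2. The failure of least squares in Section 2.1 is shared by every alternative to the MEUE rule that Theorem 1 offers. Each such rule is stable, so by Theorem 10 its answer must sometimes depend on where the study area ends. The choice of entropy can thus be justified without first deciding whether travelers actually behave proportionally.

The jump in Section 2.2 is also general. Suppose a procedure always returns an exactly proportional UE route flow and ignores unused links. Then either it always returns the MEUE route flow, or it is discontinuous on some network. Theorem 8 explains where the higher-order conditions come from: for a regular problem, they follow from ordinary pairwise proportionality in a suitable larger region. These results do not estimate the size of the discrepancies on real networks, where proportionality has been found to approximate maximum entropy well (Bar-Gera 2006).

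The uniqueness results have three limits. First, they use the rule on arbitrarily large networks, and $G^+$ need not be planar or of bounded degree. Second, a subproblem pools trips by the nodes at which they enter and leave. A cordon model with a separate zone for each crossing link retains more information, and we do not claim uniqueness under the corresponding notion of consistency. Third, we have treated one user class with separable costs. Determining the stable, consistent rules on planar networks, and for several user classes, are natural next questions.
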